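# Minimax selection of fixed and random curves in sparse additive mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when one can identify the covariates that carry a population curve, a subject-specific random curve, or both, in an additive mixed model. There are $N\ge\log^7(Nr)$ subjects with $r\ge2$ measurements each, and at most $s$ of polynomially many covariates are active. The curves have known smoothness $d\ge1/2$. The errors and random curves are Gaussian, and the covariances of the curves are unknown. The covariate vectors are i.i.d. over all measurements, with an unknown joint density between $1/2$ and $2$. Put $v=1+s\min(1,s/r)^{2d}$ and $b=s\{s/(Nr)\}^{2d}$. The boundaries for exact joint selection are shown to be
$$\Big(\frac{v}{r\sqrt N}\Big)^{4d/(4d+1)}+b\qquad\text{and}\qquad\Big(\frac{v}{rN}\Big)^{4d/(4d+1)}+\frac1N+b$$
for the variance of a random curve and the squared norm of a fixed curve, respectively. The upper and lower bounds agree up to factors $(Nr)^{o(1)}$, and up to logarithms when $b$ does not dominate. The upper bounds are attained by a polynomial-time procedure that is given $s$ and $d$.

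**AMS subject classifications:** Primary 62G08; secondary 62C20.

**Keywords and phrases:** Additive mixed model, minimax boundary, random curve, random effects selection.

## 1. Introduction

This paper asks how weak an effect can be and still be selected, when both the fixed and the random effects of an additive mixed model are nonparametric. The $k$th measurement on subject $i$ consists of covariates $X_{ik}\in[0,1]^P$ and a response
$$Y_{ik}=F_i(X_{ik})+\epsilon_{ik},\qquad F_i(x)=\mu+u_i+\sum_{p=1}^P\{f_p(x_p)+g_{ip}(x_p)\},\tag{1}$$
for $i\le N$ and $k\le r$. Here $f_p$ is a fixed curve, $g_{ip}$ is a centered Gaussian random curve, and $u_i$ is a random intercept. The random terms of a subject may be arbitrarily correlated. The $n=Nr$ covariate vectors are i.i.d. with unknown density $q$, where $1/2\le q\le2$. The targets are
$$A_T=\{p:f_p\ne0\},\qquad B_T=\{p:\mathrm E\|g_{1p}\|^2>0\}.$$

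Lai, Huang and Lee (2012) proposed joint selection for additive mixed models with parametric random effects. Their example with random intercepts and trends has the form (1). Their theorems cover the fixed effects, for boundedly many active components and a known or consistently estimated covariance, and leave the selection of random effects without a guarantee. Bondell *et al.* (2010) and Fan and Li (2012) select random effects in linear mixed models. Random curves are standard in functional mixed models (Guo, 2002; Scheipl *et al.*, 2015). They enter the theory of Cai and Yuan (2011) and Law and Ritov (2021) as a nuisance in estimating fixed effects. We know of no minimax theory for selecting them.

The closest results concern simpler models. Butucea and Stepanova (2017) find selection boundaries for additive signals in white noise, building on nonparametric testing theory (Ingster and Suslina, 2003). Wahl (2014) analyzes exhaustive search in additive regression with dependent covariates and no random effects. For independent random slopes with a known Gaussian design and small $r/s$, Ramesh *et al.* (2021) show that $s^2/r^2$ subjects are necessary and sufficient, up to a logarithm.

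Suppose that at most $s$ covariates are active and that all curves have smoothness $d\ge1/2$. Define
$$v=1+s\min(1,s/r)^{2d},\qquad b=s(s/n)^{2d},$$
$$\delta_R=\Big(\frac{v}{r\sqrt N}\Big)^{\frac{4d}{4d+1}},\qquad \delta_F=\Big(\frac vn\Big)^{\frac{4d}{4d+1}}.$$
Under the conditions of Section 5, and up to factors $n^{o(1)}$, the boundaries for joint selection are
$$\rho_R^*=\delta_R+b,\qquad \rho_F^*=\delta_F+N^{-1}+b.\tag{2}$$

The rate $\delta_R$ is governed by $Nr^2$, the order of the number of within-subject pairs. Unlike $\rho_F^*$, the boundary $\rho_R^*$ does not stop improving at $1/N$ as $r$ grows.

The quantity $v$ is an effective noise level. A subject's measurements resolve about $r/s$ coefficients of each of its curves, and the rest acts as noise. Thus $v$ has order $s$ for $r\le s$, then decreases, and has order one for $r\ge s^{1+1/(2d)}$. The term $b$ arises from the unknown design density and has the form of one of Wahl's sufficient conditions.

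Section 2 defines population scores for the covariates, and Section 3 estimates them. Section 4 gives the selection procedure and Section 5 the theorems. Proofs are in the appendix.

## 2. Spline modeling of fixed and random curves

Let $\mathcal H$ consist of the functions $h=h_0+\sum_ph_p(x_p)$, where $h_0$ is constant and each $h_p$ is bounded with integral zero. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm, $\|h\|_q^2=\int h^2q$, and $|\cdot|$ for the Euclidean norm. Then
$$\|h\|^2=h_0^2+\sum_p\|h_p\|^2,\qquad \tfrac12\|h\|^2\le\|h\|_q^2\le2\|h\|^2.$$
For a function on $[0,1]$, let $\|h\|_{(d)}$ be $\|h\|_\infty$ plus the Hölder constant, with exponent $d-\lceil d\rceil+1$, of its derivative of order $\lceil d\rceil-1$.

For $m$ a power of two, let $\pi_m$ be the $L_2[0,1]$ projection onto piecewise polynomials of degree less than $d$ on $m$ equal cells. Let $\mathcal S_m$ contain those with integral zero. Let $\mathcal V(A,m)\subset\mathcal H$ be spanned by the constants and by $\mathcal S_m$ in each variable $x_p$, $p\in A$. If $\{\psi_l\}$ is an orthonormal basis of $\mathcal V(A,m)$, then
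$$\|h-\pi_mh\|_\infty\le C\|h\|_{(d)}m^{-d},\qquad \sum_l\psi_l(x)^2\le C(1+|A|m).\tag{3}$$

We work with the overall, random and fixed parts of a subject's regression function:
$$G^O=F_1,\qquad G^R=F_1-\mathrm EF_1,\qquad G^F=\mathrm EF_1.$$
Fix a working set $A$ and resolutions $m\le M$. Let $h^\perp$ be the residual of $h$ after $\|\cdot\|_q$-orthogonal projection onto $\mathcal V(A,M)$. For $p\notin A$, let $\{\phi_j\}$ be an orthonormal basis of $\mathcal S_m$ in the variable $x_p$, and put
$$\theta_p(h)=\Big(\int\phi_jh^\perp q\Big)_j=\Big(\int\phi_j^\perp h\,q\Big)_j.$$
For $\tau\in\{O,R,F\}$, the score of covariate $p$ and the unexplained signal are
$$t_p^\tau(A)=\mathrm E|\theta_p(G^\tau)|^2,\qquad \Phi^\tau(A)=\mathrm E\|(G^\tau)^\perp\|_q^2.$$

## 3. Score estimation

Let $[x]_2$ be the largest power of two not exceeding $x$. Set
$$\ell=\log n,\qquad T=\lceil\ell^2\rceil,\qquad N_0=\Big\lfloor\frac N{T(2T+1)(3T+2)}\Big\rfloor,\qquad M=\Big[\frac n{s\ell^9}\Big]_2.$$
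Scores of type $\tau=R,F$ use the resolution $m_\tau=\min\{M,[\delta_\tau^{-1/(2d)}\ell^{-9}]_2\}$, and $m_O=m_R$. These are at least one under the conditions of Theorem 1.

Given a batch of points $x$ with values $y$, and a space with orthonormal basis $\{\psi_l\}$, write
$$\hat\Pi[y]=\sum_l\psi_l\cdot\mathrm{ave}\{\psi_l(x)y\},$$
where the average is over the batch.

### 3.1. Reducing the noise within a subject

Reserve two disjoint test sets of $\max(1,\lfloor r/3\rfloor)$ measurements from subject $i$. If $r<s\ell^5$, put $\hat F_i=0$. Otherwise let $m_0=[\min\{s,r/(s\ell^5)\}]_2$, and form $T$ disjoint batches of $\lfloor r/(3T)\rfloor$ further measurements. Starting from $h=0$, apply
$$h\leftarrow h+\tfrac12\hat\Pi[Y-h(X)]\tag{4}$$
once per batch, using the space $\mathcal V(A,m_0)$. Call the result $\hat F_i$.

### 3.2. Removing dependence between covariates

A single subject may have far too few measurements to separate one covariate from the others. This step therefore borrows the covariates of auxiliary subjects. Take $T$ disjoint batches, each containing the $N_0r$ covariate vectors of $N_0$ subjects. Starting from $a=\phi_j$, apply
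$$a\leftarrow a-\tfrac12\hat\Pi[a(X)]\tag{5}$$
once per batch, using the space $\mathcal V(A,M)$. The result estimates $\phi_j^\perp$. Two disjoint sets of auxiliary subjects give two copies, $a_j^{(1)}$ and $a_j^{(2)}$.

### 3.3. Combining the two steps

One replicate uses $N_0$ main subjects and $2TN_0$ auxiliary subjects. For a main subject $i$ and $k=1,2$, let
$$\hat\theta_i^{(k)}=\Big(\mathrm{ave}\big[a_j^{(k)}(X)\{Y-\hat F_i(X)\}\big]\Big)_j,$$
averaging over the subject's $k$th test set. Let $\bar\theta^{(k)}$ be the mean over the main subjects. The replicate returns
$$\hat t^O=\frac1{N_0}\sum_i\hat\theta_i^{(1)\prime}\hat\theta_i^{(2)},\qquad \hat t^F=\bar\theta^{(1)\prime}\bar\theta^{(2)},\qquad \hat t^R=\hat t^O-\hat t^F.$$
The estimate $\hat t_p^\tau(A)$ is the median of $\hat t^\tau$ over $T$ independent replicates, with every quantity computed at resolution $m_\tau$.

Taking medians is the device of Nemirovsky and Yudin (1983). Iteration (5) is a Neumann series with independent factors, related to the bias corrections of Robins *et al.* (2008) and Kong and Valiant (2018).

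## 4. Selection of the model

Split the subjects into $3T+2$ groups, each large enough for $T$ replicates. Every round below uses a new group. Start from $A=\emptyset$.

1. *Forward selection.* For $\tau=O,R,F$ in this order, perform $T$ rounds. In each round, add to $A$ the $s$ covariates outside $A$ with the largest $\hat t_p^\tau(A)$, or all of them if fewer remain.
2. *Backward selection.* Use one round for each of
$$\hat B=\{p\in A:\hat t_p^R(A\setminus\{p\})>\ell^{18d+3}\rho_R^*\},$$
$$\hat A=\{p\in A:\hat t_p^F(A\setminus\{p\})>\ell^{18d+3}\rho_F^*\}.$$

Throughout, $|A|\le3sT$, and the number of arithmetic operations is polynomial in $n$ and $P$. The forward search is a stagewise form of simultaneous matching pursuit (Tropp *et al.*, 2006). Its first $T$ rounds bring the noise level down to $v$, up to logarithms. The later rounds find the weak effects.

## 5. Theoretical results

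Fix $d\ge1/2$ and $c_1>0$. Let $\Theta(\rho_F,\rho_R)$ be the class of models (1) that satisfy the following conditions.

(A.1) The $X_{ik}$ are i.i.d. with a density $q$ on $[0,1]^P$ such that $1/2\le q\le2$.

(A.2) The vectors $(u_i,g_{i1},\ldots,g_{iP})$ are i.i.d., centered and jointly Gaussian. The errors are i.i.d. $N(0,\sigma^2)$. Covariates, random effects and errors are independent, and $|\mu|$, $\mathrm{Var}(u_i)$ and $\sigma^2$ are at most one.

(A.3) All curves integrate to zero, $\|f_p\|_{(d)}\le1$ and $\mathrm E\|g_{1p}\|_{(d)}^2\le1$.

(A.4) $|A_T\cup B_T|\le s$. Also $\|f_p\|^2\ge\rho_F$ on $A_T$, and $\mathrm E\|g_{1p}\|^2\ge\rho_R$ on $B_T$.

Limits are taken as $n\to\infty$ along any sequence with $r\ge2$, $1\le s\le n$, $s<P\le n^{c_1}$ and $0\le\rho_F,\rho_R\le c_0$. Here $c_0>0$ is a small constant that depends only on $d$.

### 5.1. Selection boundaries

**Theorem 1** (attainability)**.** *Suppose that $N\ge\ell^7$ and $\rho_R\ge\ell^{18d+4}\rho_R^*$. Then, uniformly over $\Theta(\rho_F,\rho_R)$:*

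1. *$\Pr(\hat B=B_T)\to1$.*
2. *If also $\rho_F\ge\ell^{18d+4}\rho_F^*$, then $\Pr(\hat A=A_T)\to1$.*

**Theorem 2** (impossibility)**.** *There is $C_0$, depending only on $d$, such that the following hold for every fixed $\eta>0$. The infima are over all selectors, and the suprema are over $\Theta(\rho_F,\rho_R)$.*

1. *If $\rho_R\le\ell^{-C_0}\delta_R+n^{-\eta}b$, then $\liminf\inf_{\tilde B}\sup\Pr(\tilde B\ne B_T)\ge1/2$.*
2. *If $\rho_F\le\ell^{-C_0}(\delta_F+N^{-1})+n^{-\eta}b$, then $\liminf\inf_{\tilde A}\sup\Pr(\tilde A\ne A_T)\ge1/2$.*

### 5.2. Consequences

If $s\le n^{1/6}$, then
$$b\le n^{-4d/(4d+1)}\le\delta_F\le\delta_R,\tag{6}$$
because $\frac{2d}{2d+1}\cdot\frac{4d-1}{4d+1}\ge\frac16$. In this range the two theorems agree up to logarithms for every cluster size.

**Corollary 1** (bounded $s$)**.** *If $s$ is bounded and $N\ge\ell^7$, the joint selection boundaries are, up to powers of $\log n$,*
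$$\rho_R=(Nr^2)^{-2d/(4d+1)},\qquad \rho_F=(Nr)^{-4d/(4d+1)}+N^{-1}.$$

*Proof.* Use (6) and the boundedness of $v$. □

The first of these rates is the smaller when $r\gg N^{1/2+1/(4d)}$. With large clusters, therefore, random curves can be selected at strengths at which fixed curves cannot.

**Corollary 2** (effects of constant size)**.** *Let $\rho_F=\rho_R=c_0$ and*
$$N^*=\max\{s^2/r^2,\ s^{1+1/(2d)}/r\}.$$
*For a constant $C$ depending on $d$, the procedure selects both sets consistently if $N\ge\ell^C\max(1,N^*)$. No selector of $B_T$ is uniformly consistent if $N\le n^{-\eta}N^*$ for a fixed $\eta>0$.*

*Proof.* We have $b=(s^{1+1/(2d)}/n)^{2d}$ and $v\le2s$, with $v\ge s$ when $r\le s$. Substitute in Theorems 1 and 2. □

## 6. Summary

Under (A.1)–(A.4), formula (2) gives the minimax exponents for joint selection at every cluster size $r\ge2$, provided $N\ge\log^7n$. They are attained in polynomial time, without knowledge of the design density or of the covariances of the random curves.

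The procedure uses $s$ and $d$. Its sample splitting is designed for the proof, and no claim is made about its performance in small samples. The exact subpolynomial factors, adaptation to $d$, and covariates that are dependent within a subject are not treated.

## Appendix A: Lemmas

Constants $c,C>0$ may change between lines, and $n$ is large. Lemmas 2–4 assume the conditions of Theorem 1 and a nonrandom set $A$ with $|A|\le3sT$. For $h\in\mathcal H$ put
$$\|h\|_*=\|h\|+\max_{p\ge1}\|h_p\|_\infty.$$

**Lemma 1.** *Let $\Pi$ be the Lebesgue projection onto $\mathcal V=\mathcal V(A,m)$, and let $Lh=h-\frac12\Pi(qh)$.*

*(a) For $a,h\in\mathcal H$, $\int a^2h^2q\le C\|a\|^2\|h\|_*^2$.*

*(b) For $h\in\mathcal H$, $\|\Pi(qh)\|_*\le C\|h\|_*$.*

*(c) On $\mathcal V$, $L$ is self-adjoint with $L_2$ norm at most $3/4$. It is also a $7/8$-contraction for a norm equivalent to $\|\cdot\|_*$, with constants depending only on $d$.*

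*Proof.* For (a), use $q\le2$ and split off the constant terms. For centered $a$ and $h$, independence of the coordinates under Lebesgue measure gives
$$\int a^2h^2\le\sum_p\int a_p^2h_p^2+3\|a\|^2\|h\|^2.$$

Let $|h_p|_m$ be the largest root mean square of $h_p$ over a cell. The projection $\pi_m$ does not increase this norm, and on its range the norm is equivalent to $\|\cdot\|_\infty$. For $p\in A$, the $p$th component of $\Pi(qh)$ is
$$\pi_m(q_ph_p)+\pi_m\Big(\int q\,(h-h_p)\,dx_{-p}\Big)-\int qh,$$
where $q_p\in[1/2,2]$ is the marginal density. The last two terms each have $|\cdot|_m$ norm at most $2\|h\|$. This gives (b).

On $\mathcal V$, $L$ is self-adjoint with spectrum in $[0,3/4]$. Since $0\le1-q_p/2\le3/4$, we also have
$$|(Lh)_p|_m\le\tfrac34|h_p|_m+2\|h\|\qquad(h\in\mathcal V).$$
Hence $L$ contracts $\max_p|h_p|_m+16\|h\|$ by $7/8$. □

**Lemma 2.** *Put $w(A)=1+(\mathrm E\|F_i-\hat F_i\|_*^4)^{1/2}$. Then $w(A)\le C\{\ell^{10d}v+\Phi^O(A)\}$.*

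*Proof.* Gaussian concentration gives $\mathrm E\max_p\|F_{ip}\|_{(d)}^4\le C\ell^2$. If $r<s\ell^5$, it follows that $w(A)\le C(s+\ell)\le C\ell^{10d}v$.

Otherwise apply Lemma 1 to $\mathcal V(A,m_0)$. Let $h$ be the current iterate of (4), and put $H=F_i-h$, $e=\Pi F_i-h$ and $\omega=F_i-\Pi F_i$. The update is
$$e\leftarrow Le-\tfrac12\Pi(q\omega)-\tfrac12\zeta,\qquad \zeta=\hat\Pi[Y-h(X)]-\Pi(qH).\tag{7}$$
Let $n_0$ be the batch size and $K=s\ell^2m_0$. Then $K/n_0\le C/\ell$ and $m_0^2\le K$.

Condition on $H$. The average of $n_0$ centered i.i.d. vectors $Z$ has fourth moment at most $3n_0^{-2}(\mathrm E|Z|^2)^2+n_0^{-3}\mathrm E|Z|^4$. With (3) and Lemma 1(a), this gives
$$\mathrm E\|\zeta\|^4\le C(K/n_0)^2(1+\|H\|_*^4).$$

The quantity $\max_p\|\zeta_p\|_\infty$ is at most a constant times the largest absolute value among $CK$ centered averages. Each averages $m_0\{H(X)+\epsilon\}$ times a bounded polynomial supported on one cell of one coordinate. By conditioning on that coordinate, such a variable has second moment at most $Cm_0(1+\|H\|_*^2)$ and fourth moment at most $Cm_0^3(1+\|H\|_*^4)$. The fourth moments of the averages therefore sum to at most $CK(m_0/n_0)^2(1+\|H\|_*^4)$. Consequently
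$$\mathrm E\|\zeta\|_*^4\le C\ell^{-2}(1+\|H\|_*^4).$$

Take $L_4$ norms in (7), using the contracting norm and $H=e+\omega$. Each step multiplies the error by at most $0.9$ and adds at most $C\{1+(\mathrm E\|\omega\|_*^4)^{1/4}\}$. The initial error is negligible after $T$ steps. Finally $\omega$ is Gaussian, so
$$(\mathrm E\|\omega\|_*^4)^{1/2}\le C\Big(\ell+sm_0^{-2d}+\sum_{p\notin A}\mathrm E\|F_{ip}\|^2\Big).$$
Since $d\ge1/2$, we have $sm_0^{-2d}\le C\ell^{10d}v$. The sum is at most $2\Phi^O(A)$, because $F_i^\perp$ and $F_i$ have the same components outside $A$. □

**Lemma 3.** *For $p\notin A$, with probability at least $1-e^{-T/8}$,*
$$|\hat t_p^\tau(A)-t_p^\tau(A)|\le\tfrac12t_p^\tau(A)+e_\tau(A),\tag{8}$$
*where*
$$e_O=e_R=\frac{Cw(A)\sqrt{m_R}}{r\sqrt{N_0}},\qquad e_F=\frac{Cw(A)\sqrt{m_F}}{rN_0}+\frac{C\Phi^R(A)}{N_0}.$$

*Proof.* By Hoeffding's inequality, it suffices to obtain probability $3/4$ for one replicate. Condition on $(F_i,\hat F_i)$ for the main subjects, and put $H_i=F_i-\hat F_i$.

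*Means.* Iteration (5) is linear, so consider any starting point $a_0$ in the span of the $\phi_j$. Apply Lemma 1 to $\mathcal V(A,M)$. Then $a_{t+1}=La_t-\zeta_t/2$, where the $\zeta_t\in\mathcal V(A,M)$ are martingale differences. By (3),
$$\mathrm E\|\zeta_t\|^2\le\frac{Cs\ell^2M}{N_0r}\,\mathrm E\|a_t\|^2\le\frac C\ell\,\mathrm E\|a_t\|^2.$$
We have $La_0^\perp=a_0^\perp$ and $a_t-a_0^\perp\in\mathcal V(A,M)$. Induction gives
$$\mathrm E\|a_t\|^2\le C\|a_0\|^2,\qquad\|\mathrm Ea_T-a_0^\perp\|\le C(3/4)^T\|a_0\|.$$
Since $m_0\le M$, the function $\hat F_i$ lies in $\mathcal V(A,M)$. The conditional mean $\tilde\theta_i$ of $\hat\theta_i^{(k)}$ therefore satisfies
$$|\tilde\theta_i-\theta_p(F_i)|\le C(3/4)^T\|H_i\|.\tag{9}$$

*Covariances.* The error of a test average has two parts. The first is the sampling error given $a_T$. It is uncorrelated across subjects, and by Lemma 1(a) its variance is at most $C\|a_0\|^2(1+\|H_i\|_*^2)/r$. The second is
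$$\int(a_T-\mathrm Ea_T)H_iq=-\frac12\sum_{t<T}\int\zeta_th_t,\qquad h_t=L^{T-1-t}\Pi(qH_i).$$
Here $\int\zeta_th_t$ is the centered batch average of $a_t(X)h_t(X)$. Lemma 1(b,c) gives $\|h_t\|_*\le C(7/8)^{T-1-t}\|H_i\|_*$. By Lemma 1(a), the second part has variance at most $C\|a_0\|^2\|H_i\|_*^2/(N_0r)$.

Summing the second parts over subjects, each with its own $a_0$, costs at most a factor $N_0$ by Cauchy–Schwarz. Thus the stacked vectors $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ are conditionally independent, with mean $\tilde\theta$ and covariance at most
$$\Lambda=\mathrm{diag}(\lambda_iI),\qquad\lambda_i=C(1+\|H_i\|_*^2)/r.$$

*Products.* Each statistic equals $N_0^{-1}\hat\theta^{(1)\prime}J\hat\theta^{(2)}$. The projection $J$ is the identity for type $O$, centers over subjects for type $R$, and averages over subjects for type $F$. Put $\tilde t=|J\tilde\theta|^2/N_0$ and $Q^2=\mathrm{tr}\{(J\Lambda J)^2\}/N_0^2$. The statistic has conditional mean $\tilde t$ and conditional variance at most $Q^2+2\tilde tQ$.

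Always $Q^2\le Cm_\tau\sum_i\lambda_i^2/N_0^2$. For type $F$ we have $J\Lambda J=\bar\lambda J$, where $\bar\lambda$ is the mean of the $\lambda_i$, so $Q^2\le Cm_F\bar\lambda^2/N_0^2$. By the inequalities of Chebyshev and Markov, the statistic is within $\tilde t/10+e_\tau/3$ of $\tilde t$ with probability at least $0.9$, if the constant in $e_\tau$ is large.

It remains to compare $\tilde t$ with $t_p^\tau$. By (9), replacing $\tilde\theta_i$ by $\theta_p(F_i)$ changes $\sqrt{\tilde t}$ by $o_p(\sqrt{e_\tau})$. For types $O$ and $R$, the result is distributed as $N_0^{-1}$ times a sum of $N_0$ or $N_0-1$ independent copies of $|\theta_p(G^\tau)|^2$. Each copy has variance at most $2(t_p^\tau)^2$, and $N_0\to\infty$.

For type $F$, the result is $|\theta_p(G^F)+Z|^2$. Bessel's inequality gives $\mathrm E|Z|^2\le2\Phi^R(A)/N_0$. In all three cases $|\tilde t-t_p^\tau|\le t_p^\tau/10+e_\tau/3$ with probability at least $0.9$. □

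**Lemma 4.** *Fix $\tau$ and suppress it. Let $D$ be the set of $p\notin A$ for which $\mathrm E\|G_p\|^2>0$. Then $t_p(A)\le2\Phi(A)$, and*
$$\tfrac12\sum_{p\in D}\mathrm E\|G_p\|^2\le\Phi(A)\le2\sum_{p\in D}\mathrm E\|G_p\|^2+CsM^{-2d},\tag{10}$$
$$\Phi(A)\le4\sum_{p\in D}t_p(A)+C(|D|m^{-2d}+sM^{-2d}).\tag{11}$$
*If (8) holds for all $p\notin A$, the set $A^+$ produced by a forward round satisfies*
$$\Phi(A^+)\le\tfrac{23}{24}\Phi(A)+C\{|D|(e+m^{-2d})+sM^{-2d}\}.\tag{12}$$

*Proof.* The first claim is Bessel's inequality. The functions $G^\perp$ and $G$ have the same components outside $A$, which with (3) gives (10).

Put $y=\sum_{p\in D}\pi_mG_p$. Modulo $\mathcal V(A,M)$, we have $G=y+\omega$ with $\mathrm E\|\omega\|^2\le C(|D|m^{-2d}+sM^{-2d})$. Also $\|y\|\le\sqrt2\|G^\perp\|_q$. Hence
$$\|G^\perp\|_q^2=\int G^\perp(y+\omega)q\le\sqrt2\,\|G^\perp\|_q\Big\{\Big(\sum_{p\in D}|\theta_p(G)|^2\Big)^{1/2}+\|\omega\|\Big\},$$
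which proves (11).

Let $z$ be the additive function with coefficient vectors $\theta_p(G)$ for $p\in A^+\setminus A$. Then $\|G^\perp-z/2\|_q^2\le\|G^\perp\|_q^2-\|z\|^2/2$, so
$$\Phi(A^+)\le\Phi(A)-\tfrac12\sum_{p\in A^+\setminus A}t_p.$$
The $|D|$ largest estimated scores are all selected, and their sum is at least $\sum_{p\in D}\hat t_p$. By (8) and $t_p\ge0$,
$$\sum_{p\in A^+\setminus A}t_p\ge\tfrac13\sum_{p\in D}t_p-\tfrac43|D|e.$$
Combine this with (11). □

The lower bounds use random curves with constant pointwise variance. Choose a smooth $\vartheta$ on $[0,1]$ that equals $0$ near $0$, equals $\pi/2$ near $1$, and satisfies $\int(\cos\vartheta+\sin\vartheta)=0$. It exists by interpolating between a function with values in $[0,\pi/2]$ and one that equals $5\pi/4$ on most of the interval.

For an integer $m\ge3$, let $\mathbf e_l$ be the unit vectors of $\mathbb R^m$, indexed modulo $m$. Define
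$$z_m\Big(\frac{l+t}m\Big)=\cos\vartheta(t)\,\mathbf e_l+\sin\vartheta(t)\,\mathbf e_{l+1},\qquad0\le t\le1.$$
Then $|z_m|=1$ and $\int z_m=0$. Also $z_m(x)'z_m(x')=0$ unless $x$ and $x'$ lie in equal or cyclically adjacent cells. For $\xi\in\mathbb R^m$,
$$\|\xi'z_m\|_{(d)}\le Cm^d\max_l|\xi_l|,\qquad\|\xi'z_m\|^2\ge c|\xi|^2/m.\tag{13}$$
We also use $g_0(x)=(x-1/2)/3$, for which $\|g_0\|_{(d)}\le1/2$ and $\|g_0\|^2=1/108$.

**Lemma 5.** *Let $X_1,\ldots,X_{n'}$ be i.i.d. uniform on $[0,1]^{s'}$, with $n'\le4n$, $1\le s'\le n$ and $3\le m\le n^3$. Put $R_p=\{z_m(X_{ip})'z_m(X_{i'p})\}_{i,i'}$ and $E=\sum_p(R_p-I)/s'$. With probability at least $1-n^{-2}$,*
$$\max_p\|R_p\|\le C\Big(\frac{n'}m+\ell\Big),\qquad\|E\|\le C\ell^2\Big(\sqrt{\frac{n'}{s'm}}+\frac{n'}{s'm}+\frac1{s'}\Big).$$

*Proof.* By binomial tail bounds, every cell of every coordinate has at most $C(n'/m+\ell)$ points, except with probability $n^{-10}$. Bounding row sums gives the first claim.

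The matrices $R_p-I$ are independent and centered, and $\mathrm E(R_p-I)^2$ is diagonal with entries at most $3n'/m$. Set a matrix to zero when the first bound fails for it. This changes its mean by at most $Cn^{-9}$.

Now apply the matrix Bernstein inequality (Tropp, 2012). It states that independent centered symmetric $n'\times n'$ matrices with $\|S_p\|\le U$ and $\|\sum\mathrm ES_p^2\|\le V$ satisfy
$$\Pr\Big(\Big\|\sum S_p\Big\|\ge t\Big)\le2n'\exp\{-t^2/(2V+2Ut/3)\}.\qquad\square$$

The next lemma matches moments through the unknown design. Kong and Valiant (2018) use this idea in linear regression, and Aronow and Lopatto (2026) use it for variance estimation.

**Lemma 6.** *Fix $\eta>0$. Let $n^{1/6}\le s\le n$ and $0<\beta^2\le n^{-\eta}b$. There is a random pair $(q,H)$ with the following properties.*

*(a) The density $q$ satisfies (A.1). The function $H$ is additive in $x_2,\ldots,x_s$, and its components have integral zero and $\|\cdot\|_{(d)}$ norms that are uniformly $o(1)$.*

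*(b) Given $(q,H)$, draw $X_1,\ldots,X_n$ independently from $q$. The unconditional laws of $\{X_i,H(X_i)\}_{i\le n}$ and $\{X_i,\beta g_0(X_{i1})-H(X_i)\}_{i\le n}$ are $o(1)$ apart in total variation.*

*Proof.* Constants here may depend on $\eta$. Put
$$\varepsilon=\min\{1/6,\eta/(4d)\},\quad k=\lceil3/\varepsilon\rceil,\quad s'=s-1,\quad m=\lceil n^{1+\varepsilon}/s'\rceil,\quad h=\ell^{-5}.$$

*The prior.* For $\xi=(\xi_{jp})$, with $\xi_{jp}\in\mathbb R^m$ and $0\le j\le k$, let
$$S_j(x)=s'^{-1/2}\sum_{p=2}^s\xi_{jp}'z_m(x_p),$$
$$W_\xi(x)=\exp\sum_{j=0}^k\Big\{\frac{jh}{2(1+jh)}S_j(x)^2+hg_0(x_1)S_j(x)\Big\}.$$
Define $\bar W_\xi$ in the same way, with each $S_j$ clipped to $[-\ell^2,\ell^2]$. Then $q=\bar W_\xi/\int\bar W_\xi$ is uniformly $1+O(1/\ell)$.

Relative to the standard Gaussian law, give $\xi$ a density proportional to $(\int\bar W_\xi)^n$ on $\{\|\xi\|_\infty\le\ell\}$ and zero elsewhere. The joint density of $\xi$ and the design is then proportional to
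$$1\{\|\xi\|_\infty\le\ell\}\,e^{-|\xi|^2/2}\prod_i\bar W_\xi(X_i).\tag{14}$$
Let
$$\nu_j=\frac{(-1)^j\binom kj}{(1+jh)^2}\cdot\frac{\prod_{l=1}^k(1+lh)}{k!\,h^k},\qquad H=\frac\beta{2h}\sum_j\nu_jS_j.$$
By (13), each component of $H$ has squared $\|\cdot\|_{(d)}$ norm at most $\ell^C\beta^2m^{2d}/s'\le\ell^Cn^{-\eta/2}$. This proves (a).

*Gaussian approximation.* Let $E$ be the matrix of Lemma 5 for coordinates $2,\ldots,s$. Given $\xi$, rejection sampling realizes the design as a subsample of $4n$ uniform points, with probability $1-o(1)$. Passing to a principal submatrix does not increase the norm. Hence $\|E\|\le n^{-\varepsilon/3}$ with probability $1-o(1)$.

Condition on values of these coordinates for which this bound holds. We compare (14) with the ideal conditional law obtained by deleting the indicator and the clipping.

The map from $(\xi_{jp})_p$ to $\{S_j(X_i)\}_i$ has squared norm $\|I+E\|\le2$. The function $y\mapsto\log\int e^{yg_0}$ is even, with second derivative in $[0,1]$. After integrating out the first covariate, the ideal density of $\xi$ is therefore $e^{-U}$, with $U$ even and $\nabla^2U\succeq I/2$. For such a density, a linear form of norm one exceeds $t$ in absolute value with probability at most $2e^{-t^2/4}$ (Ledoux, 2001). Thus
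$$\{\|\xi\|_\infty\le\ell,\ \max_{i,j}|S_j(X_i)|\le\ell^2\}$$
has ideal probability $1-o(1)$.

This event also has probability $1-o(1)$ under (14). Indeed, given $\xi$, Hoeffding's inequality and $q\le2$ give $\Pr\{|S_j(X_i)|>\ell^2\}\le4e^{-\ell^2/8}$. The two conditional densities are proportional on the event. Replacing the true conditional law by the ideal one therefore costs $o(1)$ in total variation.

*Cancellation.* Now condition on the whole design, and put $\mathbf g=\{g_0(X_{i1})\}_i$. Under the ideal law, the vectors $\{S_j(X_i)\}_i$ are independent $N(hV_j\mathbf g,V_j)$, where
$$V_j=(I+E)\Big\{I-\frac{jh}{1+jh}(I+E)\Big\}^{-1}=(1+jh)I+(1+jh)^2\sum_{t\ge0}(jh)^tE^{t+1}.$$
A $k$th difference annihilates polynomials of degree less than $k$, and
$$\sum_j\frac{(-1)^j\binom kj}{1+jh}=\frac{k!\,h^k}{\prod_{l=1}^k(1+lh)}.$$
Hence $\sum_j\nu_jV_j=I+\Delta$, with $\|\Delta\|\le C\|E\|^{k+1}\le C/n$.

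The two response vectors in (b) are thus Gaussian, with means $\frac\beta2(I\pm\Delta)\mathbf g$ and a common covariance. The term $j=0$ alone makes this covariance at least $\beta^2I$. Their total variation distance is at most $|\Delta\mathbf g|\le Cn^{-1/2}$. □

## Appendix B: Proofs of theorems

*Proof of Theorem 1.* Each round uses subjects that are independent of its working set. By Lemma 3 and a union bound, (8) holds for every computed score, except with probability $(3T+2)Pe^{-T/8}=o(1)$. We work on this event.

The hypotheses give $\rho_R^*\le\ell^{-18d-4}$, and the tuning parameters satisfy
$$sM^{-2d}\le C\ell^{18d}b,\qquad m_\tau^{-2d}\le C\ell^{18d}\delta_\tau+M^{-2d}\quad(\tau=R,F).$$
Since $N_0\ge cN\ell^{-6}$, they also give
$$e_O=e_R\le C\ell^{-3/2}\frac{w(A)}v\delta_R,\qquad e_F\le C\ell^{3/2}\frac{w(A)}v\delta_F+\frac{C\ell^6\Phi^R(A)}N.\tag{15}$$
Moreover $s\delta_R\le v$. For $r\le s$, this follows from $v\ge s$ and $\delta_R\le1$. For $r>s$,
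$$(s\delta_R/v)^{4d+1}\le\frac{s^{4d+1}}{vr^{4d}}\le(s/r)^{2d}\le1.$$

*Rounds of type $O$.* By (15), $se_O=o\{w(A)\}$. Lemma 2 and (12) then give
$$\Phi^O(A^+)\le0.97\,\Phi^O(A)+C\ell^{18d}v.$$
Initially $\Phi^O\le Cs$, so after $T$ rounds $\Phi^O\le C\ell^{18d}v$. By (10), a bound of this order persists when $A$ is enlarged and one element is then removed. Hence $w\le C\ell^{18d}v$ in all later rounds, including the backward rounds.

*Rounds of type $R$.* For $\tau=R$ we now have
$$e_\tau+m_\tau^{-2d}+sM^{-2d}\le C\ell^{18d+2}\rho_\tau^*=o(\rho_\tau).\tag{16}$$
While $D=B_T\setminus A$ is nonempty, (10) gives $\Phi^R(A)\ge|D|\rho_R/2$. Then (12) gives $\Phi^R(A^+)\le0.97\,\Phi^R(A)$. If $D$ were still nonempty after $T$ rounds, we would have $\rho_R/2\le Cs\,(0.97)^T$. This contradicts $\rho_R\ge1/n$. Thus $A\supset B_T$.

*Rounds of type $F$.* From now on every working set omits at most one element of $B_T$, so $\Phi^R\le C$ by (10). Under the hypothesis of part 2, (16) therefore holds for $\tau=F$. The preceding argument gives $A\supset A_T$.

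*Backward rounds.* Let $\tau=R$, or $\tau=F$ under the hypothesis of part 2. Consider the working set $A\setminus\{p\}$.

If $G_p^\tau=0$, then $D$ is empty and $t_p^\tau\le CsM^{-2d}$. By (8) and (16), $\hat t_p^\tau\le C\ell^{18d+2}\rho_\tau^*$, which is below the threshold.

Otherwise $D=\{p\}$. By (10), (11) and (16), $t_p^\tau\ge\{1/8-o(1)\}\rho_\tau$. Hence $\hat t_p^\tau\ge\rho_\tau/20$, which is above the threshold. □

*Proof of Theorem 2.* It suffices to find two priors on the class that have different target sets and whose data laws are $o(1)$ apart in total variation. Lowering $\rho_F$ or $\rho_R$ enlarges the class. We may therefore treat the terms of each bound separately, taking $\rho$ to be the minimum of $c_0$ and three times the largest term. Throughout, $\mu=u_i=0$ and $\sigma=1$. The design is uniform in Steps 1–4.

*Step 1: producing noise of level $v$.* Put $m_1=\lceil\ell^5\max(1,r/s)\rceil$ and $a_1=m_1^{-d}/\ell$. For $p=3,\ldots,s+1$, let
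$$g_{ip}=Z_{ip}g_0+a_1\xi_{ip}'z_{m_1},$$
with all coefficients independent standard normal. By (13), these curves satisfy (A.3) and (A.4).

If $s\ge\ell^3$, apply Lemma 5 to each subject. With probability $1-o(1)$, all the resulting matrices satisfy $\|E\|\le1/2$. Given the design, these curves and the errors then have total covariance at least $\{1+(s-1)a_1^2/2\}I$. This is at least
$$\lambda I,\qquad\lambda=\ell^{-10d-3}v.\tag{17}$$
If $s<\ell^3$, the errors alone give (17). Steps 2 and 3 include these curves and condition on an event where (17) holds. That event does not involve covariates 1 and 2.

*Step 2: the term $\delta_R$.* Let $m=\max\{3,\lfloor(\ell^2\rho)^{-1/(2d)}\rfloor\}$, so that $m\le n$. Under hypothesis $p\in\{1,2\}$, give covariate $p$ the random curves $\sqrt\rho\,\xi_i'z_m$, with independent standard Gaussian $\xi_i$. Their expected squared norm is $\rho$. By (13), they satisfy (A.3) if $c_0$ is small.

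For one subject, the two conditional covariances $\Sigma_1,\Sigma_2\succeq\lambda I$ differ by $\rho(R_1-R_2)$. This matrix has zero diagonal, and its expected squared Frobenius norm is at most $6\rho^2r^2/m$. The symmetrized Kullback–Leibler divergence is
$$\tfrac12\mathrm{tr}\{\Sigma_1^{-1}(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\}.$$
Summed over subjects, its expectation is at most
$$\frac{3Nr^2\rho^2}{m\lambda^2}\le\ell^C(\rho/\delta_R)^{2+1/(2d)}.$$
This tends to zero for large $C_0$, and Pinsker's inequality applies.

*Step 3: the term $\delta_F$.* Define $m$ by the same formula. Compare $f_1=0$ with $f_1=a\xi'z_m$, where $\xi$ has independent random signs and $a^2=C\rho$. By (13), the latter satisfies (A.3) and (A.4).

Adding independent noise cannot increase total variation, so by (17) we may take the noise covariance to be $\lambda I$. Put $Q=\sum_{i,k}z_m(X_{ik1})z_m(X_{ik1})'$. Lemma 5 gives $\|Q\|\le C\ell n/m$ with probability $1-o(1)$. With $\tilde\xi$ an independent copy of $\xi$, the conditional chi-square divergence satisfies
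$$1+\chi^2=\mathrm E\exp(a^2\xi'Q\tilde\xi/\lambda)\le\exp\Big(\frac{a^4m\|Q\|^2}{2\lambda^2}\Big)\le\exp\{\ell^C(\rho/\delta_F)^{2+1/(2d)}\}.$$
Again $\chi^2\to0$ for large $C_0$.

*Step 4: the term $1/N$.* Let $g_{i1}=Z_ig_0$ with $Z_i$ standard normal, and let all other covariates be inactive. Compare $f_1=0$ with $f_1=\beta g_0$, where $\beta^2=108\rho$. Even if the coefficient of $g_0$ is revealed for every subject, the Kullback–Leibler divergence is $N\beta^2/2\to0$.

*Step 5: the term $b$.* By (6), this term can be the largest only if $s>n^{1/6}$. Apply Lemma 6 with $\eta/2$ in place of $\eta$ and with $\beta^2=108\rho$. Set
$$H_0=\sum_{p=2}^sg_0(x_p)+H,\qquad H_1=\sum_{p=2}^sg_0(x_p)+\beta g_0(x_1)-H.$$
For part 1, compare $F_i=Z_iH_0$ with $F_i=Z_iH_1$, where the $Z_i$ are independent standard normal. For part 2, compare $F_i=H_0$ with $F_i=H_1$.

For each value of $(q,H)$, these models belong to the class, and covariate 1 is active only in the second model of each pair. The data arise from the two vectors in Lemma 6(b) by the same randomized map. Their laws are therefore $o(1)$ apart. □
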